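# ONE ROTATION SUFFICES: A SHORT CONVERGENCE PROOF FOR SCHEDULED MULTI-SCALE ZEROTH-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MSZO is a zeroth-order (ZO) optimizer that mixes central differences at two scales along one Gaussian direction. Its convergence theorem depends on the dimension more mildly than a Taylor bound can show. The existing proof obtains this dependence from a smoothed objective, Stein's identity, the Gaussian Poincaré inequality, and a further integration by parts. In this note, we replace all four by one observation: an odd function has mean zero around every centered ellipse. Wirtinger's one-dimensional inequality, applied on a random ellipse, then bounds the entire finite-difference error at once. This proves the theorem with the same assumptions, step-size range, and constants. A second use of the same lemma reduces the mini-batch noise factor from $d(d+2)$ to $2(d+1)$.

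## 1 INTRODUCTION

ZO methods train a model from loss values alone, which makes them useful for fine-tuning language models under tight memory budgets (Malladi et al., 2023). Anonymous (2027) introduced MSZO, which blends a small and a large perturbation scale according to a schedule. Theorem 1 of that paper shows that the average squared gradient norm decays as $O(T^{-1/2})$ down to a floor $L^2d\bar\epsilon_\beta^2$, where $\bar\epsilon_\beta$ is the largest blended scale.

The difficult part of the theorem is the finite-difference error, since bounding it pointwise loses a factor of order $d$. The original proof treats this error twice. It bounds the bias through Gaussian smoothing and Stein's identity. It then bounds the second moment by citing the Gaussian Poincaré inequality and converting it to a weighted form through integration by parts and an absorption step.

We show that one elementary estimate is enough. Our contributions are the following:

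- We prove a weighted inequality for odd functions of a Gaussian vector in a few lines, using rotation invariance and Parseval's identity on the circle (Lemma 1).
- We obtain the full MSZO theorem from one application of this inequality, with no bias estimate and no smoothed objective (Theorem 1). The proof includes the mini-batch term, which the original paper states but does not derive.
- We show that the same lemma improves the mini-batch term by a factor of order $d$, without assuming that the mini-batch losses are $L$-smooth (Corollary 1).

## 2 RELATED WORK

**Analyses of two-point ZO methods.** The classical approach passes through a Gaussian-smoothed objective (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). Ren et al. (2023) and Ye (2026) instead apply the descent lemma along the sampled direction, and we follow them in this. In particular, the weighted error term in our inequality (10) also appears in Lemma 1 of Ye (2026), where it is bounded pointwise.

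**Concentration of central differences.** Shamir (2017) used concentration on the sphere to save a factor of $d$ in the second moment of a central difference. Akhavan et al. (2023, Lemma 7) obtained explicit constants from the spherical Poincaré inequality, and Dorn et al. (2026) apply that inequality to sample losses under a gradient moment condition. Akiyama (2026) uses the Gaussian Poincaré inequality and a Bochner identity under a Hessian trace-norm condition. The closest work is Anonymous (2027), from which we take the error function $q$, its oddness, and the bound on its gradient. These analyses invoke a multidimensional concentration or Poincaré theorem, whereas we prove the required estimate directly.

**Rotation arguments.** Rotating a pair of independent Gaussian vectors is the method of Maurey and Pisier (Pisier, 1986). Bobkov & Volzone (2023) extend it to other rotation-invariant laws of the pair and derive weighted Poincaré-type inequalities. Our invariant weight is an instance of their idea. The usual argument applies Jensen's inequality on a quarter turn and loses a factor $\pi^2/8$ in the variance. For odd functions we use the full turn and Wirtinger's inequality, which avoids this loss. We know of no reference for this variant, although it may be folklore. Our claim is the resulting proof of the convergence theorem.

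## 3 ANALYSIS ON THE FINITE-DIFFERENCE ERROR OF MSZO

### 3.1 Preliminary of the MSZO Estimator

Write $\mathcal L(\theta)$ for the objective on $\mathbb R^d$ and $\mathcal L(\theta;\mathcal B)$ for the loss on a mini-batch $\mathcal B$. Fix $\theta_0$, scales $0<\epsilon_s<\epsilon_l$, a number $\beta_0\in[0,1]$, and a mixing weight $\beta(t)\in[0,\beta_0]$ for each step $t$. The MSZO schedule, which is zero before a time $T_1$ and equals $\beta_0(T-t)/(T-T_1)$ afterwards, is one such choice.

At step $t$, a batch $\mathcal B_t$ and a direction $z_t\sim\mathcal N(0,I_d)$ are drawn independently of each other and of the past. The update is $\theta_{t+1}=\theta_t-\eta D_{\mathcal B_t}(z_t)\,z_t$, where

$$
D_{\mathcal B}(z)=(1-\beta(t))\,d_{\epsilon_s}+\beta(t)\,d_{\epsilon_l},\qquad
d_\epsilon=\frac{\mathcal L(\theta_t+\epsilon z;\mathcal B)-\mathcal L(\theta_t-\epsilon z;\mathcal B)}{2\epsilon}. \tag{1}
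$$

Set $\bar\epsilon_\beta=(1-\beta_0)\epsilon_s+\beta_0\epsilon_l$. For $z\sim\mathcal N(0,I_d)$ and fixed $v$, expanding in coordinates gives

$$
\mathbb E\langle v,z\rangle^2=\|v\|^2,\quad
\mathbb E\big[\langle v,z\rangle^2\|z\|^2\big]=(d+2)\|v\|^2,\quad
\mathbb E\|z\|^2=d,\quad
\mathbb E\|z\|^4=d(d+2). \tag{2}
$$

### 3.2 The Dimension Loss of Pointwise Bounds

Let $D(z)$ be the expression (1) with the full objective in place of the mini-batch loss. Split it into the directional derivative and an error:

$$
p(z)=\langle\nabla\mathcal L(\theta_t),z\rangle,\qquad q(z)=D(z)-p(z). \tag{3}
$$

As (10) will show, the error affects a step only through $\big(\tfrac12+L\eta\|z\|^2\big)q^2$. For an $L$-smooth objective, Taylor's theorem gives $|q|\le\frac12L\bar\epsilon_\beta\|z\|^2$. This bounds $\mathbb Eq^2$ and $\mathbb E[\|z\|^2q^2]$ at orders $d^2$ and $d^3$, while we need $d$ and $d^2$. The missing factor comes from averaging over directions, using the symmetry $q(-z)=-q(z)$.

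## 4 THE PROPOSED ROTATION ARGUMENT

Our tool is Wirtinger's inequality. If $h:\mathbb R\to\mathbb R$ is $2\pi$-periodic, absolutely continuous, and of mean zero, then

$$
\int_0^{2\pi}h(\phi)^2\,d\phi\le\int_0^{2\pi}h'(\phi)^2\,d\phi. \tag{4}
$$

Indeed, if the right side is finite, Parseval's identity turns (4) into $\sum_{k\ne0}|c_k|^2\le\sum_{k\neq0}k^2|c_k|^2$, where $c_k$ are the Fourier coefficients of $h$.

We apply (4) along the ellipse $\phi\mapsto z\cos\phi+w\sin\phi$, where $w$ is an independent copy of $z$ used only in the proof. An odd function has mean zero on this curve. At each angle the velocity is independent of the position, which saves the factor $d$. Finally, the squared norms of position and velocity have a constant sum, so this sum can be inserted as a weight on both sides of (4).

## 5 CONVERGENCE ANALYSIS

We use the two assumptions of Anonymous (2027). As the second one presupposes, mini-batch losses are differentiable in $\theta$ and jointly measurable.

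**Assumption 1** (Smoothness)**.** The objective $\mathcal L$ has an $L$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 2** (Mini-Batch Noise)**.** At each $\theta\in\mathbb R^d$, $\mathbb E_{\mathcal B}\nabla\mathcal L(\theta;\mathcal B)=\nabla\mathcal L(\theta)$ and $\mathbb E_{\mathcal B}\|\nabla\mathcal L(\theta;\mathcal B)-\nabla\mathcal L(\theta)\|^2\le\sigma_B^2$.

**Lemma 1** (Weighted Inequality for Odd Functions)**.** *Let $F:\mathbb R^d\to\mathbb R$ be odd and differentiable, let $a,b\ge0$, and let $z\sim\mathcal N(0,I_d)$. Then*

$$
\mathbb E\big[(a+b\|z\|^2)\,F(z)^2\big]\le\mathbb E\big[\big(a+b\|z\|^2+b(d+2)\big)\,\|\nabla F(z)\|^2\big]. \tag{5}
$$

**Remark 1.** *The case $b=0$ is the Gaussian Poincaré inequality for odd functions, with its sharp constant. That inequality is therefore a by-product of our proof and is not assumed.*

**Theorem 1** (Convergence of MSZO; Anonymous, 2027, Theorem 1)**.** *Let Assumptions 1 and 2 hold, let $\mathcal L\ge\mathcal L^\star$ on $\mathbb R^d$, and put $\Delta_0=\mathcal L(\theta_0)-\mathcal L^\star$. For every $0<\eta<\frac1{2L(d+2)}$,*

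$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le
\frac{\dfrac{\Delta_0}{\eta T}+L^2d\Big[\dfrac12+2L\eta(d+2)\Big]\bar\epsilon_\beta^2+\dfrac{L\eta\, d(d+2)}2\,\sigma_B^2}{\dfrac12-L\eta(d+2)}. \tag{6}
$$

*Write $A=4L(d+2)\Delta_0/T$ and $C=3L^2d\bar\epsilon_\beta^2+d\sigma_B^2/2$. The step size*

$$
\eta^\star=\frac1{2L(d+2)\big[1+\sqrt{1+C/A}\,\big]},
$$

*which is defined when $\Delta_0>0$, minimizes the right side of (6) and gives*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le2\sqrt{A(A+C)}+2A+L^2d\bar\epsilon_\beta^2. \tag{7}
$$

The bounds (6) and (7) are exactly (14) and (15) of the original paper.

**Corollary 1** (Noise Linear in the Dimension)**.** *Under the same assumptions, the conclusions of Theorem 1 also hold with $\sigma_B^2$ replaced throughout by $\frac{2(d+1)}{d(d+2)}\sigma_B^2$.*

This is an improvement for every $d\ge2$. It lowers the noise contribution to (7) from order $d\sigma_B\sqrt{L\Delta_0/T}$ to order $\sigma_B\sqrt{dL\Delta_0/T}$, the order known for smooth sample losses (Ghadimi & Lan, 2013). Appendix A contains all three proofs.

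## 6 COMPARISON WITH THE ORIGINAL PROOF

Both proofs use the descent lemma, the moments (2), the gradient bound on $q$, and a telescoping sum. Table 1 lists what each needs in addition.

Table 1: Remaining ingredients of the two proofs of Theorem 1.

| Quantity | Anonymous (2027) | This note |
|---|---|---|
| Bias of the estimator | Smoothed objective and Stein's identity | Not needed |
| $\mathbb Eq^2$ | Gaussian Poincaré inequality (cited) | Lemma 1 (proved from (4)) |
| $\mathbb E[\lVert z\rVert^2q^2]$ | Gaussian integration by parts and absorption | The same application of Lemma 1 |
| Mini-batch term | Stated; the derivation covers only the full loss | Jensen's inequality on a segment |

## 7 CONCLUSION

The finite-difference error of MSZO is odd in the perturbation direction, and it enters each step through one weighted square. Wirtinger's inequality on a Gaussian ellipse bounds that square with exactly the constants of the convergence theorem. The mini-batch error is odd as well, so the same estimate makes its contribution linear in the dimension.

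## AI USE STATEMENT

This note, including its proofs, was produced by an AI system. The proofs have not been checked with a proof assistant.

## REFERENCES

Arya Akhavan, Evgenii Chzhen, Massimiliano Pontil, and Alexandre B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *arXiv:2306.02159*, 2023.

Shunta Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. *arXiv:2612.06907*, 2026.

Anonymous. MSZO: Scheduled multi-scale zeroth-order fine-tuning of large language models. Under review at *ICLR*, 2027.

Sergey G. Bobkov and Bruno Volzone. On Gilles Pisier's approach to Gaussian concentration, isoperimetry and Poincaré-type inequalities. *arXiv:2311.03506*, 2023.

Yuriy Dorn, Osman Osmanov, Timofei Loginov, Nazarii Tupitsa, Darina Dvinskikh, and Alexander Gasnikov. Adaptive two-points zero-order accelerated methods for stochastic convex optimization problems. *arXiv:2610.15202*, 2026.

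Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

Sadhika Malladi, Tianyu Gao, Eshaan Nichani, Alex Damian, Jason D. Lee, Danqi Chen, and Sanjeev Arora. Fine-tuning language models with just forward passes. In *Advances in Neural Information Processing Systems*, 2023.

Yurii Nesterov and Vladimir Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

Gilles Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer, 1986.

Zhaolin Ren, Yujie Tang, and Na Li. Escaping saddle points in zeroth-order optimization: the power of two-point estimators. In *International Conference on Machine Learning*, 2023.

Walter Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

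Ohad Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18(52):1–11, 2017.

Haishan Ye. High-probability last-iterate guarantees for two-point Gaussian zeroth-order stochastic gradient descent. *arXiv:2606.20446* (see also *arXiv:2605.26547*), 2026.

## A PROOFS FOR THE CONVERGENCE ANALYSIS

An everywhere differentiable function on a compact interval is absolutely continuous if its derivative is integrable (Rudin, 1987, Theorem 7.21). This justifies (4) and the fundamental theorem of calculus wherever they are used below. The remark is needed only if the mini-batch gradients are discontinuous.

### A.1 Proof of Lemma 1

*Proof.* Let $w$ be an independent copy of $z$, and put

$$
z_\phi=z\cos\phi+w\sin\phi,\qquad w_\phi=\frac{dz_\phi}{d\phi}=-z\sin\phi+w\cos\phi.
$$

Since $z_{\phi+\pi}=-z_\phi$ and $F$ is odd, the function $\phi\mapsto F(z_\phi)$ has mean zero. By (4),

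$$
\int_0^{2\pi}F(z_\phi)^2\,d\phi\le\int_0^{2\pi}\langle\nabla F(z_\phi),w_\phi\rangle^2\,d\phi.
$$

Multiply by $W=a+b\|z\|^2+b\|w\|^2$ and take expectations. The rotation $(z,w)\mapsto(z_\phi,w_\phi)$ preserves both $W$ and the law of the pair, so Tonelli's theorem gives

$$
\mathbb E\big[W\,F(z)^2\big]\le\mathbb E\big[W\,\langle\nabla F(z),w\rangle^2\big]. \tag{8}
$$

On the left, drop the term $b\|w\|^2$. On the right, integrate over $w$ using (2). This is (5). □

### A.2 Proof of Theorem 1

*Proof.* Condition on $\theta_t=\theta$, write $\beta=\beta(t)$, and recall $D=p+q$ from (3).

**Averaging over the batch.** Fix $z$, and let $\mu$ be the mixture of the uniform laws on $[-\epsilon_s,\epsilon_s]$ and $[-\epsilon_l,\epsilon_l]$ with weights $1-\beta$ and $\beta$. By the fundamental theorem of calculus, for almost every $\mathcal B$,

$$
D_{\mathcal B}-D=\int\big\langle\nabla\mathcal L(\theta+sz;\mathcal B)-\nabla\mathcal L(\theta+sz),\,z\big\rangle\,\mu(ds).
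$$

For each $s$, Assumption 2 says that the integrand has mean zero and second moment at most $\sigma_B^2\|z\|^2$. In particular, it is integrable in $(s,\mathcal B)$. Fubini's theorem and Jensen's inequality give

$$
\mathbb E_{\mathcal B}D_{\mathcal B}=D,\qquad V(z):=\mathbb E_{\mathcal B}(D_{\mathcal B}-D)^2\le\sigma_B^2\|z\|^2. \tag{9}
$$

Assumption 1 implies the descent lemma, $\mathcal L(\theta+v)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),v\rangle+\frac L2\|v\|^2$. Apply it with $v=-\eta D_{\mathcal B}z$, and then use $-2pD\le q^2-p^2$ and $D^2\le2p^2+2q^2$:

$$
\begin{aligned}
\frac{\mathbb E_{\mathcal B}\mathcal L(\theta_{t+1})-\mathcal L(\theta)}{\eta}
&\le-pD+\frac{L\eta}2\|z\|^2(D^2+V)\\
&\le-\Big(\frac12-L\eta\|z\|^2\Big)p^2+\Big(\frac12+L\eta\|z\|^2\Big)q^2+\frac{L\eta}2\|z\|^2V.
\end{aligned} \tag{10}
$$

**Averaging over the direction.** The function $q$ is odd. Its gradient is the convex combination of the four vectors $\nabla\mathcal L(\theta\pm\epsilon_sz)-\nabla\mathcal L(\theta)$ and $\nabla\mathcal L(\theta\pm\epsilon_lz)-\nabla\mathcal L(\theta)$, with weight $\frac{1-\beta}2$ on each of the first two and $\frac\beta2$ on each of the others. Since $\beta\le\beta_0$, it follows that $\|\nabla q(z)\|\le L\bar\epsilon_\beta\|z\|$.

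Take the expectation of (10) over $z$. Bound the middle term by Lemma 1 with $F=q$, $a=\frac12$, $b=L\eta$, and bound the last term by (9). Evaluating the moments with (2), we obtain

$$
\begin{aligned}
\frac{\mathbb E[\mathcal L(\theta_{t+1})\mid\theta_t]-\mathcal L(\theta_t)}{\eta}\le{}&-\Big[\frac12-L\eta(d+2)\Big]\|\nabla\mathcal L(\theta_t)\|^2\\
&+L^2d\Big[\frac12+2L\eta(d+2)\Big]\bar\epsilon_\beta^2+\frac{L\eta\,d(d+2)}2\sigma_B^2.
\end{aligned} \tag{11}
$$

The first bracket is positive and $\mathcal L\ge\mathcal L^\star$, so by induction on $t$ every term has finite expectation. Taking expectations, summing over $t<T$, and using $\mathbb E\mathcal L(\theta_T)\ge\mathcal L^\star$ proves (6).

**Choosing the step size.** The admissible step sizes are $\eta=\frac1{2L(d+2)(1+r)}$ with $r>0$. In terms of $r$, the right side of (6) equals

$$
A\frac{(1+r)^2}r+L^2d\bar\epsilon_\beta^2\,\frac{r+3}r+\frac{d\sigma_B^2}{2r}
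=L^2d\bar\epsilon_\beta^2+2A+Ar+\frac{A+C}r.
$$

By the AM–GM inequality, the minimum is attained at $r=\sqrt{1+C/A}$, that is, at $\eta^\star$. Its value is the right side of (7). □

### A.3 Proof of Corollary 1

*Proof.* For each batch, $F_{\mathcal B}=D_{\mathcal B}-D$ is odd and differentiable in $z$. Its gradient is a convex combination of the vectors $\nabla\mathcal L(x;\mathcal B)-\nabla\mathcal L(x)$ at the four query points $x$. Hence $\mathbb E_{\mathcal B}\|\nabla F_{\mathcal B}(z)\|^2\le\sigma_B^2$ for every $z$. Applying Lemma 1 with $a=0$, $b=1$ and averaging over $\mathcal B$ gives

$$
\mathbb E\big[\|z\|^2V(z)\big]\le\sigma_B^2\,\mathbb E\big[\|z\|^2+d+2\big]=2(d+1)\sigma_B^2.
$$

Use this for the last term of (10) in place of the bound $d(d+2)\sigma_B^2$. The rest of the proof of Theorem 1 is unchanged. □
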